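# LOOPED SOFTMAX TRANSFORMERS PLAY THE PEBBLE GAME: WORKSPACE–CALL TRADE-OFFS FOR EVERY COMPUTATION GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chain-of-thought (CoT) keeps every intermediate result. A looped Transformer overwrites its workspace and must recompute what it discards. We determine the cost of this difference for evaluating computation graphs whose gates are tables in the prompt. Consider loops with softmax attention over a frozen prompt of length $N$, embedded positionwise in fixed dimension. For every graph, their attainable combinations of rows and calls agree, up to constant factors, with those of the parallel pebble game. The characterization is unconditional and holds up to $N^{\Omega(1)}$ head evaluations. It allows arbitrary weights, arbitrary local maps, and attention accurate to polynomially many bits. In particular, some tasks solved with $O(m\log m\log N)$ binary CoT tokens require $N^{\Omega(1)}$ calls from every $m$-row loop, an exponential gap for constant $m$. The proof shows that fixed-dimensional softmax becomes local once short digests of the prompt are supplied. The characterization fails at dimension $\log N$.

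## 1 INTRODUCTION

A model that reasons at test time needs somewhere to keep its intermediate results. *Chain-of-thought* appends them to the sequence. A *looped Transformer* holds them in latent rows, which a shared block rewrites on every call.

Anonymous (2027) compare the two under an accounting that charges every evaluated row. They determine how calls trade against work and workspace for parity, with hard attention and finite retained data. Parity needs only one bit of scratch memory, so it never forces a choice between storing a result and recomputing it. We ask the general question: *Given a multi-step computation, how many rows and calls does a loop need to carry it out?*

**From size and depth to storage.** CoT evaluates a computation graph in a number of steps governed by its size. A loop with ample workspace needs a number of calls governed by its depth (Xu & Sato, 2025). Neither quantity determines the cost when workspace is charged. The natural candidate is the *pebble game*, in which a pebble is a stored result. A loop, however, need not store results individually. It can mix them in latent space, and one softmax head can average over the whole prompt. We show that at fixed dimension these abilities save only a constant factor.

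**Main findings.**

1. **Loops and pebblings simulate each other.** A successful loop yields a pebbling whose size at each step is bounded by a constant times the current workspace (Theorem 3). Every pebbling is implemented by a constant-width loop (Theorem 4).
2. **A frontier for every graph.** Optimal calls at a given workspace, and optimal total row evaluations, are the corresponding pebbling measures (Corollary 5). With too few rows, a loop needs exponentially more steps than CoT (Corollary 6).
3. **The dimension matters.** At dimension $\log N$, softmax supports an algebraic algorithm that uses far less memory than any pebbling (Proposition 7).

**Scope and limitations.** Both models read the same positionwise embeddings, and costs are counted after embedding. A free contextual encoder is not covered. The lower bound concerns runs with at most a small fixed power of $N$ head evaluations, so it does not separate total costs that include writing down the prompt. Correctness must survive exponentially small errors in head outputs. We make no claims about training.

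## 2 RELATED WORK

Table 1 lists the nearest comparisons.

| Paper | Setting | Result |
|---|---|---|
| Saunshi et al. (2025) | Loops with room for the trace | Simulation of CoT |
| Xu & Sato (2025) | Graph evaluation | Steps in terms of size and depth |
| Zhang (2026) | Compressed loops | Conditional memory separation |
| Anonymous (2027) | Hard attention, parity | Matching work–call bounds |
| **This paper** | **Softmax, every graph** | **Matching row–call bounds** |

*Table 1: Comparisons of CoT and loops. The models differ in their encoders and precision.*

**Communication bounds.** Lower bounds for softmax Transformers commonly measure the information exchanged between parts of the input (Sanford et al., 2024; Chen et al., 2024). Our tasks have communication complexity at most their CoT length under every partition. The bound must therefore exploit forgetting. The classical communication–space trade-offs that do so concern functions with many outputs (Beame et al., 1994; Klauck, 2004).

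**Pebbling.** Dwork et al. (2005) and Alwen & Serbinenko (2015) extract pebblings from algorithms that query single entries of a random oracle. Our final extraction step is theirs. Hao et al. (2026) study the need for memory with short outputs in query models. A softmax head depends on all entries at once, and our main task is to identify which entries it should count as querying.

**Approximation and decomposition tools.** Polynomial approximation (Alman & Song, 2023), combined with range searching in fixed dimension (Gupta et al., 2025), gives fast attention algorithms. We use that combination for a lower bound, through the partition theorem of Matoušek (1992). We handle the resulting side information with the dense decompositions of Göös et al. (2016) and Coretti et al. (2018). Proposition 7 implements the algorithm of Cook & Mertz (2024).

## 3 TASKS AND COMPUTATIONAL MODEL

### 3.1 GRAPH EVALUATION AND PEBBLING

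Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$, numbered in topological order. Each vertex has at most two parents, and $n$ is the only sink. Let $w$ be a power of two and put $K=2^w$.

The prompt lists, in binary, a table $f_v:\mathbb Z_K\to\mathbb Z_K$ for every vertex. Its length is $N=nKw$. The $w$ positions holding $f_v(a)$ form the *cell* $(v,a)$. Define addresses and labels by

$$a_v=\sum_{u\to v}\ell_u \bmod K,\qquad \ell_v=f_v(a_v).$$

Thus a vertex without parents has address zero. We call $(v,a_v)$ the *true cell* of $v$. The task $\mathrm{Eval}_G$ asks for the top bit of $\ell_n$.

A *pebbling* of $G$ is a sequence of vertex sets $P_0=\varnothing,P_1,\dots,P_J$ such that some $P_t$ contains $n$, and every vertex of $P_t\setminus P_{t-1}$ has all its parents in $P_{t-1}$. Let $\mathrm{Time}_G(s)$ be the fewest steps of a pebbling with all $|P_t|\le s$, or $\infty$ if none exists. Let $\mathrm{cc}(G)$ be the minimum of $\sum_t|P_t|$.

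### 3.2 LOOPS

The lower bound restricts only the state size and the way the prompt is accessed.

**Definition 1 (Loop of dimension $d$).** Prompt position $j$ has a frozen vector $e_j(x_j)\in[-1,1]^d$, an arbitrary function of $j$ and its bit $x_j$.

A *head* consists of a query $q\in\mathbb R^d$, an interval of prompt positions, and a finite list of extra sources. Position $j$ has score $q\cdot e_j(x_j)$. Each extra source has a real score and a vector in $[-1,1]^d$. The head outputs the softmax average of the vectors of all its sources.

A *loop* starts in an input-independent state $\sigma_0$. At stage $t$, the bit string $\sigma_{t-1}$ determines a nonempty list of heads. The next state $\sigma_t$ is a function of $\sigma_{t-1}$ and their outputs. The state determines when to halt and what to answer. All these maps are arbitrary and may depend on $t$ and on independent coins.

For a looped Transformer, the state is the array of mutable rows and a stage is one layer. Rows and program records are extra sources. Key projections are absorbed into the query, and value projections are applied after averaging. Normalization, sampling, and untied weights are allowed. A decoder that evicts or summarizes generated tokens also fits, with its retained cache as the state.

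### 3.3 ACCURACY AND BUDGETS

Fix $d$ and an advantage $\varepsilon>0$. Put

$$U=\lfloor K^{1/(60d)}\rfloor .$$

We assume that $n\le U$ and that $w$ is sufficiently large in terms of the fixed constants. Then $w\le U$, $N\le\min\{K^2,2^U\}$, and $U=N^{\Omega(1)}$.

**Definition 2 (Solving a task within a budget).** A run is *admissible* if every head output it uses is within $2^{-U}$ of the exact output in each coordinate. Its *profile* is $(|\sigma_1|,\dots,|\sigma_J|)$. A loop solves $\mathrm{Eval}_G$ within a budget if, with probability at least $1/2+\varepsilon$ over a uniform prompt and the coins, all admissible runs are correct and respect the budget.

This accuracy requirement is mild. Exact softmax followed by stochastic rounding to $O(\log N)$ bits meets it automatically: over $U$ heads, all admissible runs coincide with probability $1-o(1)$. Average-hard attention on $O(\log N)$-bit vectors is obtained by scaling the query and recovering the rational output. Unique hard attention needs one further coordinate for its tie order.

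## 4 MUTUAL SIMULATION OF LOOPS AND PEBBLINGS

The main theorem turns any successful loop into a schedule for storing and recomputing labels.

**Theorem 3 (Loop to pebbling).** *Let $\mathcal B$ be any set of profiles. Suppose a loop of dimension $d$ solves $\mathrm{Eval}_G$ using at most $U$ heads in total and with profile in $\mathcal B$. Then there are $(S_1,\dots,S_J)\in\mathcal B$ and a $J$-step pebbling of $G$ with*

$$|P_t|\le \frac{60d\,S_t}{w}+3\qquad(1\le t\le J).$$

The proof, in Appendices A and B, has two parts. We first divide the prompt into blocks with short digests. Given the digests, each head can be evaluated by reading a polynomially small fraction of every table. We then show that a loop rarely reads a true cell unless it has read the cells of its parents or spends $\Omega(w/d)$ state bits on doing so.

The converse uses only standard components.

**Theorem 4 (Constructions).** *The following are achieved on every prompt by softmax/ReLU Transformers of constant width, depth, and head count, with $O(\log N)$-bit arithmetic and $d=3$. Both constructions tolerate inverse-polynomial errors in head outputs.*

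(i) ***Pebbling to loop.*** *Any pebbling with $R\le N$ steps gives a loop for $\mathrm{Eval}_G$ with at most $R$ calls. Call $t$ uses $\max\{|P_{t-1}|,|P_t|\}$ rows. The program occupies $O(\sum_t|P_t|)$ input-independent records.*

(ii) ***CoT.*** *A causal decoder computes $\mathrm{Eval}_G$ with $nw$ binary tokens.*

The constructions appear in Appendix C.

## 5 ROWS, CALLS, AND WORK

### 5.1 THE FRONTIER

Fix the dimension, the number $L$ of stages per call, the number $H$ of heads per row and stage, and a row size of $\beta\log N$ bits. Take these constants large enough for Theorem 4. Let $R^*_G(m)$ be the fewest calls with $m$ rows. Let $V^*_G$ be the fewest row evaluations, $\sum_r m_r$, when the number of rows may vary between calls.

**Corollary 5 (Frontier for every graph).** *There are constants $c,C>0$, independent of $G$, such that*

$$c\min\{\mathrm{Time}_G(Cm),\,U/m\}\ \le\ R^*_G(m)\ \le\ \mathrm{Time}_G(m),$$

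*where the upper bound is asserted when it is at most $N$. If $n\le U^{1/3}$, then*

$$V^*_G=\Theta(\mathrm{cc}(G)).$$

*Proof.* A loop with $m$ rows and $R$ calls either has $LHmR>U$ or falls under Theorem 3. In the latter case it gives a pebbling with at most $LR$ steps and $O(m)$ pebbles, since $\log N\le2w$.

Similarly, $V\le n^2$ row evaluations use at most $U$ heads and give a pebbling with $\sum_t|P_t|=O(V)$. If $V>n^2$, then $V\ge\mathrm{cc}(G)$ already. The upper bounds follow from Theorem 4. □

By Markov's inequality, the same bounds hold for expected calls and expected row evaluations.

### 5.2 WHAT A SMALL WORKSPACE COSTS

**Corollary 6 (Exponential separation).** *For every $2\le m\le\sqrt U$, there is a graph with $n=O(m\log m)$ vertices such that:*

1. *CoT computes $\mathrm{Eval}_G$ with $T=O(m\log m\log N)$ binary tokens;*
2. *a loop with $n$ rows computes it in $n$ calls;*
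3. *every loop with $m$ rows needs $N^{\Omega(1)}$ calls to reach accuracy $1/2+\varepsilon$.*

*For constant $m$, the last bound is $2^{\Omega(T)}$.*

*Proof.* Paul et al. (1977) give graphs of indegree two on $n$ vertices in which some vertex needs $\Omega(n/\log n)$ pebbles when they are placed one at a time. Keep that vertex and its ancestors. Serializing a parallel pebbling at most doubles its size, so some $n=O(m\log m)$ gives $\mathrm{Time}_G(Cm)=\infty$. Apply Corollary 5 and Theorem 4. □

Other pebbling theorems transfer in the same way (Table 2). The first two graphs in the table have the same size and depth, yet their loop costs differ almost quadratically.

| Graph | Pebbling fact | Consequence for loops |
|---|---|---|
| Path | $\mathrm{cc}=n$ | $\Theta(n)$ row evaluations |
| Depth-robust graph | $\mathrm{cc}=\Omega(n^2/\log n)$ (Alwen et al., 2017; Blocki et al., 2022) | $\Omega(n^2/\log n)$ row evaluations |
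| Pyramid of height $h$ | $\Omega(h)$ pebbles are needed (Cook, 1974) | $O(h)$ calls with $O(h)$ rows, but $N^{\Omega(1)}$ calls with $c'h$ rows |

*Table 2: Examples with $n\le U^{1/3}$ and a small constant $c'>0$. CoT uses $nw$ binary tokens in every case.*

Thus the loop that keeps all $n$ intermediate results is, in the worst case, within a factor $O(\log n)$ of optimal in rows. It is also within that factor in row evaluations.

## 6 WHAT A LARGER DIMENSION BUYS

Theorem 3 is not a consequence of limited memory alone.

**Proposition 7 (Pebbling fails at logarithmic dimension).** *For every $G$, a loop of dimension $w+3\le\log_2N$ computes $\mathrm{Eval}_G$ with $O((w+n)\log w)$ state bits and $w^{O(n)}$ heads. It tolerates head errors of $2^{-O(w\log w)}$.*

Take a graph of Paul et al. with $n=\Theta(\sqrt w)$. Every pebbling needs $\Omega(\sqrt w/\log w)$ pebbles. The loop of Proposition 7 stores only $O(\log w)$ words of $w$ bits and evaluates $N^{o(1)}$ heads. By Theorem 3, no loop of fixed dimension can do this. The proof is in Appendix D.

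## 7 DISCUSSION

At fixed dimension, the cost of evaluating a computation graph in latent space is a combinatorial property of the graph. Mixing results within rows, sampling, and precise softmax averaging improve on ordinary storage and recomputation only by constant factors. Loops are efficient on graphs that pebble cheaply, such as the chains that compute parity. On other graphs, the retained trace of CoT can save an exponential number of steps.

Two extensions remain open. One is to allow a contextual softmax encoder. The other is to identify what replaces pebbling at logarithmic dimension.

## A FIXED-DIMENSIONAL SOFTMAX IS LOCAL

Implicit constants in Appendices A and B depend only on $d$. We use two published results.

- **Partition theorem** (Matoušek, 1992). Fix $D\ge2$ and let $2\le s<M$. Any set of $M$ points in $\mathbb R^D$ can be partitioned into classes of size in $[s,2s)$, each contained in a relatively open simplex, such that every hyperplane crosses $O((M/s)^{1-1/D})$ of the simplices. A hyperplane crosses a simplex if it meets it without containing it.
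- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Lemma 8 (Blocks and digests).** *Fix the embeddings. The prompt positions have a partition into blocks with the following properties.*

1. *Each block lies in one table, and each table has $O(\sqrt{Kw})$ blocks. The cell $(v,0)$ is a block, called a base block.*
2. *Each block has a digest of $O(U^{d+1})$ bits that depends only on its own bits. Base blocks have empty digests.*
3. *Any head, together with the digests, determines a set of blocks to read. This set includes the base blocks and contains $O((Kw)^{1-1/(4d+2)})$ positions of each table. The head, the digests, and the contents of these blocks determine a vector within $2^{-U}$ of the head's output.*

*Proof.*

**The blocks.** In each table, represent every position $j$ outside the base block by the point $(e_j(0),e_j(1),j)\in\mathbb R^{2d+1}$. These $M=(K-1)w$ points are distinct. Apply the partition theorem with $s=\lceil\sqrt M\rceil$, and take the classes as blocks.

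Say that a linear inequality *splits* a block if it holds at some but not all of the block's points. Its boundary then crosses the block's simplex. Hence the blocks split by one inequality contain

$$O\big(s(M/s)^{1-1/(2d+1)}\big)=O\big((Kw)^{1-1/(4d+2)}\big)\tag{1}$$

positions of each table.

**The digests.** For a non-base block $\pi$ and a bit $b$, the *side* $(\pi,b)$ is the family of vectors $(e_j(b))_{j\in\pi}$. The side is *present* if $x_j=b$ for some $j\in\pi$.

Put $\Lambda=3U$. Consider the functions $j\mapsto\phi(e_j(b))$ on $\pi$, where $\phi$ is a polynomial of degree at most $8\Lambda$. They form a space of dimension at most $\Delta=(8\Lambda+1)^d$. Choose an Auerbach basis $(\psi_i)$ for the supremum norm. This choice does not depend on the prompt.

For each of the two sides, the digest records whether it is present, and the sums

$$\sum_{j\in\pi:\,x_j=b}\psi_i(j)$$

rounded to multiples of $e^{-\Lambda}/\Delta$. Each sum takes $O(U)$ bits, which proves property 2. A function in the space with norm at most two has all coordinates at most two in absolute value. Its corresponding sum is therefore determined by the digest to within $2e^{-\Lambda}$.

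**The blocks to read.** Given a head with query $q$, read the base blocks and the blocks split by either endpoint of its interval. Every remaining block lies inside or outside the interval. Ignore those outside. If none lies inside, the exact output is already determined.

Otherwise, consider the present sides of the blocks inside the interval. For each such side, take the minimum of $q\cdot e_j(b)$ over all $j\in\pi$. Let $\tau$ be the largest of these minima. It is determined by the head and the digests. Also read every block split by one of the four inequalities

$$q\cdot e_j(b)\le\tau,\qquad q\cdot e_j(b)\le\tau-\Lambda\qquad(b=0,1).$$

We have used six inequalities, so (1) bounds the number of positions read.

**The approximation.** Let $Z$ be the sum of the weights $\exp(q\cdot e_j(x_j))$ over the interval. Let $Y$ be the corresponding weighted sum of vectors. The side attaining $\tau$ is present, so $Z\ge e^\tau$.

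The contributions of read blocks to $Z$ and $Y$ are known exactly. Consider a present side of an unread block inside the interval. Its minimum score is at most $\tau$. Since the block is not split, all scores on that side are at most $\tau$, and one of two cases holds.

- All its scores are at most $\tau-\Lambda$. We discard the side, losing at most $e^{\tau-\Lambda}$ per position in $Z$ and in each coordinate of $Y$.
- All its scores lie in $(\tau-\Lambda,\tau]$. The Taylor polynomial $p$ of $\exp$ of degree $8\Lambda-1$ has error at most $\Lambda^{8\Lambda}/(8\Lambda)!\le e^{-\Lambda}$ on $[-\Lambda,0]$. We replace each weight by $e^\tau p(q\cdot e_j(b)-\tau)$. The polynomial $y\mapsto p(q\cdot y-\tau)$, and its product with any coordinate of $y$, have degree at most $8\Lambda$ and magnitude at most two on the side. The digest gives their sums to within $2e^{-\Lambda}$.

There are at most $N$ positions and $2N$ sides. We thus obtain $Z$ and every coordinate of $Y$ with error at most

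$$5Ne^{\tau-\Lambda}\le\eta Z,\qquad\eta=2^{-U-2}.$$

The head outputs $(Y+Y')/(Z+Z')$, where the contributions $Y',Z'$ of the extra sources are known and $Z'\ge0$. This output lies in $[-1,1]^d$. Substituting the estimates changes each coordinate by at most $2\eta/(1-\eta)\le2^{-U}$. □

## B PROOF OF THE LOOP-TO-PEBBLING THEOREM

Fix the coins. We bound the probability of success for each such choice, with error terms that do not depend on it.

### B.1 CONDITIONING ON THE DIGESTS

Put $\theta=2^{1/U^3}$. Since $n,w\le U$,

$$\theta^{nw}\le2^{1/U}=1+o(1).$$

For each block $\pi$, group its possible contents by digest. We split every group into *pieces* as follows. Let $X$ be the part of the group not yet assigned. Choose an inclusion-maximal set $I\subseteq\pi$ for which some assignment $\alpha$ satisfies

$$\Pr_{x\in X}[x_I=\alpha]\ge(\theta/2)^{|I|}.$$

The empty set qualifies, so such a set exists. Make $\{x\in X:x_I=\alpha\}$ a piece, call the positions of $I$ *fixed* in that piece, and repeat. By maximality, a uniform member of the piece satisfies

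$$\Pr[x_{I'}=\alpha']\le(\theta/2)^{|I'|}\tag{2}$$

for every $I'\subseteq\pi\setminus I$ and every $\alpha'$. A base block has a single piece, with no fixed positions.

Call a prompt *clean* if no position of a true cell is fixed in the piece containing the contents of its block.

**Lemma 9.** *A uniform prompt is clean with probability $1-o(1)$.*

*Proof.* Let $D_0=O(U^{d+1})$ be the digest length. When a piece is removed from $X$, its size lies between $|X|(\theta/2)^{|I|}$ and $2^{|\pi|-|I|}$. Hence $\theta^{|I|}\le2^{|\pi|}/|X|$.

As long as $|X|\ge2^{|\pi|-D_0-U}$, this gives $|I|\le U^3(D_0+U)=O(U^{d+4})$. The smaller remainders of all groups together have probability at most $2^{-U}$. Except with probability $N2^{-U}$, every table therefore has $O(\sqrt{Kw}\,U^{d+4})$ fixed positions.

If $v$ has no parents, its true cell is a base block. Otherwise $a_v$ is uniform and independent of $f_v$, because the labels of earlier vertices are independent, uniform, and determined by earlier tables. The fixed positions of table $v$ depend only on $f_v$. The probability of not being clean is thus at most

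$$N2^{-U}+O\big(n\sqrt{Kw}\,U^{d+4}/K\big)=o(1)+O\big(U^{d+6}/\sqrt K\big)=o(1),$$

since $U^{d+6}\le K^{7/60}$. □

Now condition on the piece of every block, and let $\mu$ be the resulting distribution. Under $\mu$ the digests are constant, the blocks are independent, and each block satisfies (2).

### B.2 TRUE CELLS ARE HARD TO FIND

A *reader* is a deterministic algorithm with unlimited memory that runs for at most $U$ steps. In each step it names a set of blocks, based on what it has read so far, and receives their contents. It may name a block repeatedly. A cell is *touched* in a step if it meets a block named in that step. We require that each step touch at most $\delta K$ cells of each table, where $\delta=U^{-7}$. A vertex is touched if its true cell is touched.

For the analysis, maintain a set of *exposed* vertices, initially empty. Process step $t$ in two phases.

- **Phase 1.** Go through the vertices touched in step $t$ in increasing order. If $v$ has an unexposed parent, record the *lucky event* $(t,v)$ and expose all parents of $v$.
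- **Phase 2.** Expose all vertices touched in step $t$.

**Lemma 10 (Lucky events).** *For every reader:*

(a) *for each $k\ge1$, the probability under $\mu$ that the prompt is clean and at least $k$ lucky events occur is at most $\theta^{nw}U^{-5k}$;*

(b) *if the reader outputs a bit, the probability under $\mu$ that the prompt is clean, no lucky event occurs, the sink is never touched, and the bit is correct is at most $\theta^{nw}/2$.*

*Proof.* Draw a prompt $x$ from $\mu$ and, independently, a uniform vector $\ell\in\mathbb Z_K^n$. Define the addresses $a_v$ from this vector. Call $(x,\ell)$ *consistent* if $f_v(a_v)=\ell_v$ for all $v$. Each prompt is consistent with exactly one vector, namely its true labels. For any set $E$ of prompts,

$$\mu(E)=K^n\Pr[x\in E\text{ and }(x,\ell)\text{ is consistent}].\tag{3}$$

**A sequential test.** For (a), fix an ordered list of $k$ pairs $(t,v)$, a candidate for the first $k$ lucky events. The following test runs the reader on $x$ and reveals coordinates of $\ell$ as needed. To *register* $v$ means to reveal $\ell_v$ and record the $w$ demands that the bits of cell $(v,a_v)$ spell $\ell_v$.

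In step $t$, once the reader has named its blocks, proceed as follows.

1. Take the listed pairs $(t,v)$ in order. Reject unless $v$ has a parent with an unrevealed label. Reveal the labels of its parents, and reject unless the cell $(v,a_v)$ is touched in this step. After the last pair of the whole list, go directly to the final phase.
2. Form the set of unregistered vertices whose parents' labels are all revealed and whose cell $(v,a_v)$ is touched in this step. Register them.
3. Read the named blocks.

In the final phase, reveal all remaining labels, register all remaining vertices, and read all remaining blocks. The test also rejects in each of these cases:

- a demand is recorded at a fixed position or in a block already read;
- a block violates a demand when it is first read;
- the reader halts before the list is exhausted.

**The test rarely accepts.** Given everything revealed so far, unrevealed labels are independent and uniform, and unread blocks are independent and uniform on their pieces. Each address checked in item 1 contains a fresh label, so the check passes with conditional probability at most $\delta$. By (2), a block carrying $j$ demands satisfies them with conditional probability at most $(\theta/2)^j$. Therefore

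$$\mathbf 1[\text{not yet rejected}]\cdot\delta^{-\#\text{addresses checked}}\cdot(2/\theta)^{\#\text{demands checked}}$$

is a supermartingale starting at one. An accepting run checks $k$ addresses and all $nw$ demands. Hence

$$\Pr[\text{accept}]\le\delta^k(\theta/2)^{nw}=\delta^k\theta^{nw}K^{-n}.\tag{4}$$

**The test accepts the intended pairs.** Suppose $(x,\ell)$ is consistent, $x$ is clean, and the list gives its first $k$ lucky events. By induction on the steps, the revealed labels are exactly those of the exposed vertices. Indeed, item 1 reproduces Phase 1. After Phase 1, every touched vertex has all its parents exposed. Item 2 therefore registers exactly the vertices touched for the first time, which reproduces Phase 2.

Each vertex is thus registered before any block meeting its true cell is read. This also holds in the final phase, because an unregistered vertex was not touched in any completed step. Cleanness excludes fixed positions, and consistency satisfies every demand. So the test accepts.

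By (3) and (4), each list accounts for probability at most $\theta^{nw}\delta^k$ under $\mu$. There are at most $(Un)^k\le U^{2k}$ lists. This proves (a).

For (b), use the empty list and follow the reader until it halts. Before the final phase, reject if $\ell_n$ has been revealed. Otherwise reveal it, and reject unless its top bit equals the reader's output. This check contributes a factor $1/2$ to (4). The sink has no children, so it is exposed only if it is touched. The test therefore accepts every consistent pair whose prompt lies in the event of (b), and (3) gives the bound. □

### B.3 EXTRACTING THE PEBBLING

Run the loop with the approximate head outputs of Lemma 8. This defines an admissible run on every prompt. The blocks read at stage $t$ depend only on $t$, $\sigma_{t-1}$, and the digests.

For each $t$ and bit string $\sigma$, let $\mathcal A_{t,\sigma}$ continue this simulation from state $\sigma$ after stage $t$. It halts before its own head count would exceed $U$. In one step, the number of cells it touches in each table is at most

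$$O\big(U(Kw)^{1-1/(4d+2)}\big)=O(KU^{-8})\le\delta K,$$

where we used $w\le U$ and $K^{1/(4d+2)}\ge U^{10}$. Thus $\mathcal A_{t,\sigma}$ is a reader.

**A union bound over states.** Put $k(S)=1+\lceil30dS/w\rceil$. For large $w$ we have $\log_2U\ge w/(75d)$, so

$$U^{-5k(S)}\le U^{-5}4^{-S}.$$

Call a prompt *regular* if it is clean and the following two conditions hold:

- $\mathcal A_{0,\sigma_0}$ has no lucky event;
- for all $1\le t\le U$ and all $\sigma$, the reader $\mathcal A_{t,\sigma}$ has fewer than $k(|\sigma|)$ lucky events.

By Lemma 10(a), the probability under $\mu$ of a clean prompt that is not regular is at most

$$2U^{-5}+2U\cdot U^{-5}\sum_{S\ge0}2^S4^{-S}=o(1).$$

Average over the pieces and apply Lemmas 9 and 10(b). The probability that the run is correct and uses at most $U$ heads, while the prompt is not regular or the sink is never touched, is at most $1/2+o(1)$.

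By hypothesis, some choice of coins has success probability at least $1/2+\varepsilon$. Hence there is a regular prompt whose run touches the sink, uses at most $U$ heads, and has a profile $(S_1,\dots,S_J)\in\mathcal B$. Fix this run.

**The pebbles.** Place $u$ in $P_t$ if some child of $u$ is touched at a stage $s>t$, and $u$ is touched at none of the stages $t+1,\dots,s-1$.

The reader $\mathcal A_{t,\sigma_t}$ reproduces the run after stage $t$. If $u\in P_t$, then $u$ is exposed for this reader by the end of Phase 1 of stage $s$. It was not exposed in an earlier Phase 2. So it is a parent of the vertex of a lucky event. Each vertex has at most two parents, and regularity gives

$$P_0=\varnothing,\qquad |P_t|\le2\lceil30dS_t/w\rceil\le60dS_t/w+2.$$

To check the pebbling rule, let $u\in P_t\setminus P_{t-1}$. Then $u$ is touched at stage $t$, since otherwise the same child and stage would place it in $P_{t-1}$. Taking $s=t$ in the definition shows that every parent of $u$ lies in $P_{t-1}$.

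For the same reason, the parents of the sink lie in $P_{t^*-1}$, where $t^*$ is a stage at which the sink is touched. Add the sink to $P_{t^*}$. The result is a pebbling with the stated sizes, which proves Theorem 3. □

## C MATCHING CONSTRUCTIONS

We prove Theorem 4. All data are integers of magnitude $N^{O(1)}$, or such integers divided by $w$.

**Fetching by tag.** Give each source a vector $(g,g^2,y)$, where $g$ is an integer tag and $y$ an integer payload. Different kinds of sources use disjoint ranges of tags. To fetch tag $a$, use the scores

$$\lambda(2ag-g^2)=\lambda a^2-\lambda(g-a)^2.$$

Every requested tag will belong to either one source or exactly $w$ sources. For a large enough $\lambda=O(\log N)$, the payload coordinate of the output is within $1/(8w)$ of their average payload. Rounding to a multiple of $1/w$ recovers the average exactly, even after a further error of $1/(8w)$. Rescaling by a power of two of size $N^{O(1)}$ places all vectors in $[-1,1]^3$.

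**Local arithmetic.** Write $\rho$ for ReLU. For an integer $0\le y<2K$,

$$y\bmod K=y-K\big(\rho(y-K+1)-\rho(y-K)\big).$$

For a bit $z$ and $0\le y\le K$, we have $zy=\rho(y-K(1-z))$. These identities provide modular addition and selection between two values.

**The loop.** Give bit $j$ of a cell the tag of that cell and the payload $2^j$ times the bit. Fetching the cell and multiplying by $w$ returns its entry.

End the pebbling when it first reaches the sink. Assign the vertices of each $P_t$ to rows $1,\dots,|P_t|$, with the sink in row one at the last step. Each row holds its index, its tag and squared tag, a clock, and a label.

For each call $t$ and active row $i$, four program records specify a vertex $v$, two row indices, and a copy flag. If $v$ is newly pebbled, the indices point to the rows holding its parents. If $v$ is retained, one index points to its previous row. Unused indices point to a constant zero source. The tags of these records are affine in $(t,i)$.

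One shared block performs three stages:

1. Fetch the instruction.
2. Fetch the two old labels and form their sum $a$ modulo $K$.
3. Fetch the cell $(v,a)$. Store $a$ if the copy flag is set, and the fetched entry otherwise. Advance the clock.

By induction, after call $t$ the assigned rows hold the labels of $P_t$. The readout compares row one with $K/2$.

**The decoder.** The decoder writes $\ell_1,\dots,\ell_n$ in binary, least significant bit first. The token holding bit $j$ of $\ell_v$ has the tag of $v$ and payload $2^j$ times its bit. Each prompt position has its own tag, with its bit as payload.

The position that predicts bit $j$ of $\ell_v$ has input-independent fields naming the parents of $v$ and the position of bit $j$ of cell $(v,0)$. It fetches the parents' labels, which are already complete in its causal prefix. A missing parent is replaced by a delimiter with payload zero. It then forms $a_v$, fetches bit $j$ of cell $(v,a_v)$, and emits that bit. Token $nw$ is the top bit of $\ell_n$. □

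## D THE LOGARITHMIC-DIMENSION ALGORITHM

We prove Proposition 7. Choose a prime $p$ with $2w+2<p<4w+4$. Split each vertex into an adder and a table lookup. Replace each of these Boolean maps by its multilinear extension over $\mathbb F_p$, which has degree at most $2w<p-1$. Every such extension $\phi$ satisfies

$$\sum_{\lambda\in\mathbb F_p^*}\phi(y+\lambda z)=-\phi(y)\tag{5}$$

for all $y,z$, because $\sum_{\lambda\in\mathbb F_p^*}\lambda^i=0$ for $0<i<p-1$.

**The recursion.** Following Cook & Mertz (2024), keep three registers in $\mathbb F_p^w$. We add the value of a gate to one register, and restore the other two, by repeating the following for every $\lambda\in\mathbb F_p^*$.

1. Multiply the other registers by $\lambda$.
2. Recursively add the values of the gate's inputs to them.
3. Subtract the extension of the gate, evaluated at those registers, from the target.
4. Recursively subtract the input values, and divide by $\lambda$.

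By (5), this adds the gate's value. Reversing the sign in step 3 subtracts it. Starting from zero registers, we obtain $\ell_n$.

The recursion has depth at most $2n$ and stores $O(\log w)$ bits per level. The state therefore has $O((w+n)\log w)$ bits, and $w^{O(n)}$ extensions are evaluated. Extensions of adders do not depend on the prompt, so the state maps of Definition 1 compute them.

**Evaluating a table by softmax.** Let $x_{v,a,i}$ be bit $i$ of cell $(v,a)$, and identify $a$ with its bits $a_1,\dots,a_w$. For $z\in\mathbb F_p^w$, choose integers $c_j(1),c_j(0)\in\{1,\dots,p\}$ representing $z_j$ and $1-z_j$. Coordinate $i$ of the table's extension at $z$ is the residue modulo $p$ of

$$F=\sum_{a\in\{0,1\}^w}x_{v,a,i}\prod_{j=1}^w c_j(a_j).$$

Embed this position by the $w$ bits of $a$, the bit $x_{v,a,i}$, and a rescaled tag for $(v,i)$ with its square. The dimension is $w+3$.

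Use the query coefficients $\ln(c_j(1)/c_j(0))$ on the address bits, and select the tag $(v,i)$ as in Appendix C with a sufficiently large scale. The output coordinate carrying the prompt bit is then arbitrarily close to

$$F\Big/\prod_{j=1}^w\big(c_j(0)+c_j(1)\big).$$

The denominator is known and at most $(2p)^w$. A total error below $(2p)^{-w}/2$ therefore determines the integer $F$. Each extension takes $w$ heads, which completes the proof. □
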